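\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\large A Finite Threshold Theorem for Multi-Player Poker Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Poker models in which each hand is a random number in $[0,1]$ are
traditionally solved by guessing a finite list of thresholds. We prove
that finitely many thresholds always suffice. For any number of
players and any finite betting rules, every Nash equilibrium divides
the hands into finitely many intervals, on each of which every plan
that is used is optimal throughout. When the payoffs are rational,
there is an equilibrium given by finitely many algebraic numbers and
algebraic functions, and it can be computed exactly. The proof
identifies an equilibrium with a path of fictitious play in which hand
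strength takes the place of time, and shows that such a path has
finitely many phases whenever it has a polynomial potential. We also
give a three-player game with a single public bet in which no
equilibrium is pure, or even piecewise constant.
\end{abstract}

\section{Introduction}

Computers can now beat professional poker players even at a
six-handed table \cite{BS}, but much of our understanding of good play
comes from models that can be solved exactly. The best known of these
go back to Borel \cite{Bo} and to von Neumann and Morgenstern (vN\&M)
\cite{NM}. Each player is dealt a random number in $[0,1]$, there is a
finite amount of betting, and the highest hand still in play takes the
pot. Many two-player games of this type have been solved
\cite{KR,CA,FFG}, and the solutions provide tests for numerical
methods. A recent example is the game with a bet and a raise that
Schulze \cite{S} solves in order to benchmark an extensive-form
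version of Fictitious Play (FP).

The usual way to find a Nash Equilibrium (NE) of such a game is to
guess that the hands fall into finitely many intervals, guess what is
done on each, and solve indifference equations for the thresholds
between them. Ganzfried and Sandholm \cite{GS} automate the last step,
taking the guess as input. The method assumes that a correct finite
guess exists. General existence theorems \cite{MW} provide only
measurable strategies, while those that provide step functions
\cite{A} need a monotonicity that bluffing destroys. With two players,
payoffs are linear in the opponent's strategy, and the zero-sum
problem is a relative of the continuous linear programs for which
piecewise constant solutions are known \cite{P,SW}. With three or more
players this linearity is lost, and to our knowledge only examples
have been treated. Nash and Shapley \cite{NS} solved a three-player
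game with two card values. Billingham \cite{Bi} computed equilibria of
three-player Kuhn poker with growing decks, and raised the question of
the continuous limit. Krityakierne, Thanatipanonda and Zeilberger
\cite{KTZ} solved a continuous three-player game using a pattern of
three thresholds suggested by numerical data.

In this paper we show that a finite description always exists. For any
number of players and any finite betting rules, {\em every} NE divides
$[0,1]$ into finitely many {\em bands}. These are intervals in which
every betting plan that is used at all is optimal for all of the hands
(Theorem \ref{main}). No genericity is assumed. Further, every such
game with rational payoffs can be solved exactly, with thresholds that
are algebraic numbers and mixing probabilities that are algebraic
functions of the hand (Theorem \ref{exact}). The traditional guess of
one pure plan per interval, on the other hand, can fail in a very
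small game. In our three-player benchmark, every NE has an interval of
hands $x$ that are checked with probability proportional to $1/x^2$
(Theorem \ref{bench}).

The proof connects the two subjects of \cite{S}, poker models and FP.
Let $P_a(x)$ be the probability that a player holds a hand below $x$
and follows plan $a$. We will see that the expected utility of plan
$a$ with hand $x$ is
\begin{equation}\label{grad}
U_a(x)=\frac{\partial H}{\partial P_a}(P(x)),
\end{equation}
where $H$ is a polynomial shared by all of the players. Each hand
therefore responds optimally to the accumulated play of the weaker
hands, just as each round of FP responds to the accumulated play of
the earlier rounds. A threshold is a time at which FP switches.
Continuous-time FP can switch infinitely often in a finite time
\cite{GH}, and most of our work goes into showing that a polynomial
potential prevents this (Theorem \ref{zeno}). That FP increases a
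potential is classical \cite{MS,Ha}, and its paths are well understood
for almost all potential games and almost all initial conditions
\cite{SMK}. We need all of them, because poker games are degenerate
and the path is selected by a boundary condition.

In the next section we define the games and collect the tools we need.
In section 3 we prove the finiteness theorems and derive the exact
solution. In section 4 we analyze two benchmark games that mark the
limits of these results. The final section contains a summary and some
open questions.

\section{Models}

We begin with the class of games, and then describe continuous-time FP
and some standard results from real algebraic geometry.

\subsection{Poker Games}

A {\em plan} tells a player what to do in every betting situation once
the hand has been seen. Bet-fold and check-raise are examples.

\begin{definition}\label{game}
A {\em poker game} has $n$ players with finite, disjoint sets of plans
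$A^1,\dots,A^n$. Player $i$ privately observes a hand $x^i$ and
chooses a plan $a^i\in A^i$. The hands are independent and uniform on
$[0,1]$. For each nonempty set of players $J$ and each profile
${\bf a}=(a^1,\dots,a^n)$ there is a real number $w_J({\bf a})$, the
{\em pot contested by $J$}, which goes to the member of $J$ with the
highest hand. A player's payoff is the sum of the pots that player
receives.
\end{definition}

The pots with $J=\{i\}$ record the chips that player $i$ pays, and
those won without a showdown. Any finite betting tree with perfect
recall gives a poker game: the plans are its pure strategies,
$w_J({\bf a})$ is an expectation over its chance moves, and mixtures
of plans are equivalent to behavior strategies \cite{K}. Bets may be
public or sealed, and there may be several rounds, side pots, a rake,
or forced trembles as in the perturbed games of \cite{S}. Pots won by
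the lowest hand are covered by inclusion-exclusion. So are correlated
hands whose joint density is constant on the cells of a grid. In that
case chance deals each player a grid interval, $x^i$ is the position
within it, and a pot is contested by those eligible players who share
the highest interval.

Let $A=\bigcup_i A^i$. A strategy profile consists of measurable
probabilities $\sigma_a(x)\ge0$ with $\sum_{a\in A^i}\sigma_a(x)=1$.
We describe it by the {\em cumulative strategy}
$$
P_a(x)=\int_0^x\sigma_a(y)\,dy .
$$
The expected utility of plan $a\in A^i$ with hand $x$ is the
continuous function
\begin{equation}\label{U}
U_a(x)=\sum_{J\ni i}\ \sum_{{\bf a}:\,a^i=a} w_J({\bf a})
\prod_{j\in J,\,j\ne i}P_{a^j}(x)\prod_{j\notin J}P_{a^j}(1).
\end{equation}
We call $a\in A^i$ {\em optimal} at $x$ if it maximizes $U_a(x)$ over
$A^i$. A profile is a NE if and only if, for almost every $x$, only
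optimal plans have positive probability.

\subsection{Continuous-Time Fictitious Play}

Let $H$ be a polynomial on $\mathbb{R}^A$, and write $\partial_a$ for
the derivative with respect to coordinate $a$. The {\em regret} of
$a\in A^i$ at the point $Q$ is
$$
R_a(Q)=\max_{b\in A^i}\partial_bH(Q)-\partial_aH(Q)\ge0 .
$$

\begin{definition}\label{path}
An {\em FP path} for $H$ is a Lipschitz curve $P(t)\in\mathbb{R}^A$
such that, for almost every $t$ and all $i$ and $a$,
\begin{equation}\label{FP}
\dot P_a\ge0,\qquad \sum_{a\in A^i}\dot P_a=1,\qquad R_a(P)\,\dot P_a=0 .
\end{equation}
A {\em band} is a closed interval of positive length on which, for
each $a$, either $P_a$ is constant or $R_a(P(t))$ is identically zero.
\end{definition}

If $H$ is the multilinear extension of a common payoff function and
$P/t$ is the vector of empirical frequencies, then (\ref{FP}) is the
continuous-time form of Brown's process \cite{Br,Ha}.

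\subsection{Semialgebraic Sets}

A set is {\em semialgebraic} if it is described by a finite Boolean
combination of polynomial inequalities, and a function is
semialgebraic if its graph is. We use the following facts
\cite{T,BCR,D}.

\begin{itemize}
\item[(S1)] A set defined from semialgebraic sets by Boolean
operations and quantifiers over the reals is semialgebraic. If the
coefficients are rational, there is an algorithm that decides whether
the set is empty and, if it is not, finds a point in it with algebraic
coordinates.
\item[(S2)] A semialgebraic family of nonempty sets has a
semialgebraic selection.
\item[(S3)] A semialgebraic subset of $\mathbb{R}$ is a finite union
of points and intervals. A semialgebraic function $y(t)$ is analytic
and algebraic away from finitely many points. For small $t>0$, each of
$y$ and $\dot y$ has a constant sign ($+$, $0$ or $-$), and if
$y\ne0$ then $t\dot y/y$ is bounded.
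\item[(S4)] Given finitely many semialgebraic subsets of the plane and
semialgebraic functions on them, some strip
$(0,\epsilon)\times\mathbb{R}$ splits into finitely many {\em cells}.
These are the graphs of semialgebraic $C^1$ functions
$c_1<\dots<c_k$, and the open regions below, between and above them.
Each cell is contained in or disjoint from each given set, and each
given function is $C^1$ on the open cells in its domain.
\item[(S5)] A polynomial on an affine space has finitely many critical
values.
\item[(S6)] A closed semialgebraic set is a finite union of sets of
the form $\{p_1\ge0,\dots,p_k\ge0\}$, with the $p_j$ polynomials.
\end{itemize}

For the exact solution, but not for the finiteness theorems, we also
need resolution of singularities \cite{Hi} in the following form.

\begin{theorem}[Hironaka]\label{hironaka}
Let $Z$ be a compact real algebraic set, and let $f_1,\dots,f_d$ be
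polynomials. There are a compact nonsingular real algebraic variety
$M$, whose components may differ in dimension, and a surjective
regular map $\pi:M\to Z$ with the following property. Each point of
$M$ is the origin of a semialgebraic analytic coordinate chart in
which every $f_j\circ\pi$ is either identically zero or a monomial
times a nonvanishing analytic function.
\end{theorem}

Surjectivity on real points is arranged by resolving $Z$, then its
singular locus, and so on, and taking the disjoint union.

\section{Finiteness of the Thresholds}

We first show that the equilibria of a poker game are FP paths. Next,
we prove that every FP path consists of finitely many bands, which
gives the finite threshold theorem. Finally, we replace the path
inside each band by a semialgebraic one, which gives the exact
solution.

For $T\in\mathbb{R}^A$, define
\begin{equation}\label{H}
H_T(Q)=\sum_{J}\sum_{\bf a}w_J({\bf a})
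\prod_{j\in J}Q_{a^j}\prod_{j\notin J}T_{a^j}.
\end{equation}
When $T=P(1)$, the quantity $H_T(P(x))$ is the expected total of the
pots that go to hands below $x$.

\begin{theorem}\label{equiv}
Every poker game has a NE. A cumulative strategy $P$ is a NE if and
only if it is an FP path on $[0,1]$ for $H_T$ with $T=P(1)$.
\end{theorem}

\begin{proof}
Differentiating (\ref{H}) and comparing with (\ref{U}) gives
(\ref{grad}) with $H=H_{P(1)}$. Thus $R_a(P(x))=0$ exactly when $a$ is
optimal at $x$, and (\ref{FP}) is the condition for a NE.

Existence is standard. A player's cumulative strategies form a convex
set that is compact in the uniform norm. The payoff
$\sum_{a\in A^i}\int U_a\,dP_a$ is affine in that player's strategy.
It is also jointly continuous, since uniform convergence of $P$ gives
uniform convergence of $U_a$ and weak convergence of $dP_a$.
Glicksberg's fixed point theorem \cite{G} therefore applies to the
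best response correspondence.
\end{proof}

The next theorem is the heart of the paper. A semialgebraic curve that
leaves the origin into the nonnegative orthant is monotone at first,
so it cannot gain potential faster than the FP rate. We will use this
to show that the potential along an FP path cannot oscillate about any
semialgebraic function, and then that it is itself semialgebraic. The
device of minimizing the rate of ascent over a level set is borrowed
from the study of gradient flows \cite{Ku}, and the comparison of a
first order equation with algebraic curves goes back to Hardy
\cite{Hy}.

\begin{theorem}\label{zeno}
Let $P$ be an FP path for a polynomial $H$, defined on a compact
interval. Then the interval is a union of finitely many bands.
\end{theorem}

\begin{proof}
It is enough to show that every time other than the last is the left
endpoint of a band. Indeed, $t\mapsto-P(-t)$ is an FP path for
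$-H(-Q)$ with the same regrets, so every time other than the first is
then the right endpoint of a band, and compactness completes the
proof. After translating $t$, $P$ and $H$, we may assume that the time
in question is $0$ and that $P(0)=0$. Then $P(t)$ lies in
$$
\Delta_t=\Big\{Q\ge0:\ \sum_{a\in A^i}Q_a=t\mbox{ for all }i\Big\}.
$$
Call $Q\in\Delta_t$ {\em settled} if $R_a(Q)Q_a=0$ for all $a$. We
will show that $P(t)$ is settled for all small $t$.

\medskip\noindent{\em Step 1: Comparison curves.}
Let $V(Q)=\sum_i\max_{a\in A^i}\partial_aH(Q)$. Any curve
$Q(t)\in\Delta_t$ satisfies
\begin{equation}\label{rate}
\frac{d}{dt}H(Q)=V(Q)-\sum_{a}R_a(Q)\,\dot Q_a
\end{equation}
wherever it is differentiable. In particular, $h(t)=H(P(t))$ is $C^1$,
with $\dot h=V(P)$.

Call a curve $Q(t)\in\Delta_t$ {\em regular} if, for small $t>0$, it
is $C^1$ and each $\dot Q_a$ has a constant sign. Semialgebraic curves
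are regular by (S3). Since $0\le Q_a\le t$, each coordinate of a
regular curve satisfies either $Q_a\equiv0$ or $\dot Q_a>0$ for small
$t$. By (\ref{rate}), a regular curve therefore satisfies, for small
$t$,
\begin{equation}\label{compare}
\frac{d}{dt}H(Q)\le V(Q),\quad
\mbox{with equality only if $Q(t)$ is settled.}
\end{equation}

\medskip\noindent{\em Step 2: Reduction to the plane.}
On the set $\Omega=\{(t,z):t>0,\ z\in H(\Delta_t)\}$, define
$$
m(t,z)=\min\{V(Q):\ Q\in\Delta_t,\ H(Q)=z\}.
$$
The minimum is attained by compactness. Both $\Omega$ and $m$ are
semialgebraic, and by (S2) there is a semialgebraic choice $q(t,z)$ of
minimizer. If $g$ is a semialgebraic function whose graph lies in
$\Omega$ for small $t$, then applying (\ref{compare}) to $q(t,g(t))$
gives
\begin{equation}\label{sub}
\dot g\le m(t,g)\quad\mbox{for small }t.
\end{equation}
A $C^1$ function $g$ on an interval, with graph in $\Omega$, will be
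called a {\em supersolution} if it satisfies the opposite inequality
$\dot g\ge m(t,g)$. The function $h$ is a supersolution.

\medskip\noindent{\em Step 3: Supersolutions do not oscillate.}
Let $c$ be any semialgebraic function defined for small $t>0$. We
claim there is an $\epsilon_c>0$ such that $c$ is $C^1$ on
$(0,\epsilon_c)$ and
\begin{equation}\label{barrier}
m(t,z)\ge\dot c(t)-\frac{|z-c(t)|}{t^2}
\quad\mbox{for all }(t,z)\in\Omega\mbox{ with }t<\epsilon_c .
\end{equation}
If not, the semialgebraic set of times at which the inequality fails
contains an interval $(0,\epsilon)$, and we can select a semialgebraic
function $z=g(t)$ along which it fails. By (\ref{sub}), the function
$y=g-c$ then satisfies $\dot y<-|y|/t^2$ for small $t$. This is false
if $y\equiv0$, and otherwise it makes $t\dot y/y$ unbounded, contrary
to (S3). This proves the claim.

Now let $g$ be a supersolution on a subinterval of $(0,\epsilon_c)$,
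and put $y=g-c$. By (\ref{barrier}) we have $\dot y\ge-|y|/t^2$, so
\begin{equation}\label{mono}
\max(y,0)\,e^{-1/t}+\min(y,0)\,e^{1/t}
\quad\mbox{is nondecreasing in }t.
\end{equation}
In particular the sign of $g-c$ is nondecreasing. If $g$ is defined
for all small $t>0$, this sign is constant near $0$. It follows that
the graph of such a supersolution lies, for small $t$, in a single
cell of any decomposition (S4). Consequently, every semialgebraic
function defined along this graph has a constant sign on it for small
$t$.

\medskip\noindent{\em Step 4: The function $h$ is semialgebraic near $0$.}
Consider the semialgebraic set
$$
K=\{(t,H(Q)):\ t>0,\ Q\in\Delta_t\mbox{ is settled}\}.
$$
A settled point is a critical point of $H$ on the affine hull of the
smallest face of $\Delta_t$ that contains it. By (S5), $K$ meets each
vertical line in a finite set. Apply (S4) to the sets $\Omega$ and $K$
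and the functions $m$ and $q$. The open cells are disjoint from $K$.
By Step 3, the graph of $h$ lies in one cell for small $t$, and it
remains to show that this cell is not open.

Suppose it is. The vertical sections of $\Omega$ are bounded, so the
cell has the form $c_-(t)<z<c_+(t)$. Choose $t_1<\epsilon_{c_+}$ such
that the graph of $h$ over $(0,t_1]$ lies in the cell, and solve
$$
\dot g=m(t,g),\qquad g(t_1)=h(t_1),
$$
backward in time within the cell, where $m$ is $C^1$. On any compact
interval of existence, the difference $r=h-g$ satisfies
$\dot r\ge-L|r|$ for some constant $L$. If $r$ were positive at some
earlier time it would be positive at $t_1$, so $g\ge h$. Applying
(\ref{mono}) with $c=c_+$ gives an upper bound as well:
$$
c_-(t)<h(t)\le g(t)\le c_+(t)-\delta e^{-1/t},\qquad t\le t_1,
$$
where $\delta=(c_+(t_1)-h(t_1))e^{1/t_1}>0$. The solution cannot reach
the boundary of the cell at a positive time, so it exists on all of
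$(0,t_1]$.

The curve $Q(t)=q(t,g(t))$ is $C^1$, and
$$
\dot Q_a=\Big(\frac{\partial q_a}{\partial t}
+m\,\frac{\partial q_a}{\partial z}\Big)(t,g(t)).
$$
The function in parentheses is semialgebraic and $g$ is a
supersolution, so $Q$ is regular by Step 3. Moreover,
$\frac{d}{dt}H(Q)=\dot g=m(t,g)=V(Q)$. By (\ref{compare}), $Q(t)$ is
settled for small $t$. Thus $(t,g(t))\in K$, which is impossible in an
open cell.

\medskip\noindent{\em Step 5: Conclusion.}
By Step 4, for small $\epsilon$ the set
$$
\{(t,Q):\ 0<t<\epsilon,\ Q\in\Delta_t,\ H(Q)=h(t),\ V(Q)=\dot h(t),\
Q\mbox{ not settled}\}
$$
is semialgebraic. If it had points with arbitrarily small $t$, then
(S2) and (S3) would give a semialgebraic curve in it, and this curve
would violate (\ref{compare}). Since $H(P)=h$ and $V(P)=\dot h$, we
conclude that $P(t)$ is settled for all small $t$.

Each $P_a$ is nondecreasing. Either it vanishes on some interval
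$[0,\epsilon]$, or it is positive for all $t>0$. In the second case
$R_a(P(t))=0$ for small $t>0$, and by continuity also at $t=0$. Hence
$0$ is the left endpoint of a band.
\end{proof}

Theorems \ref{equiv} and \ref{zeno} together give the finite threshold
theorem.

\begin{theorem}\label{main}
For every NE of every poker game, there are thresholds
$0=x_0<x_1<\dots<x_k=1$ such that, on each interval $[x_{j-1},x_j]$,
every plan either has probability zero for almost every hand or is
optimal for every hand.
\end{theorem}

The strategies inside a band can be very irregular. In the asymmetric
game of vN\&M, for instance, the second player is indifferent on an
interval, and may call there in any measurable way that meets certain
integral constraints \cite{NM}. We show next that such irregularity
can always be removed.

\begin{theorem}\label{exact}
For every NE of a poker game, there is a semialgebraic NE in which
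each plan has the same total probability. If the pots $w_J({\bf a})$
are rational, there is a NE with finitely many algebraic thresholds,
between which each $\sigma_a(x)$ is an analytic function that is
algebraic over $\mathbb{Q}(x)$. There is an algorithm that computes
such a NE exactly.
\end{theorem}

\begin{proof}
We begin with a claim about an arbitrary compact semialgebraic set
$S\subset[0,\infty)^A$ containing $0$: every point of $S$ close enough
to $0$ can be reached from $0$ by a continuous semialgebraic arc in
$S$ whose coordinates are nondecreasing.

By (S6), $S$ is a finite union of sets $\{p_1\ge0,\dots,p_k\ge0\}$,
each of which is the projection of a compact algebraic set
$\{(Q,z):p_j(Q)=z_j^2\mbox{ for all }j\}$. Applying Theorem
\ref{hironaka} to these sets and the functions $Q_a$ gives a
surjection $\rho:M\to S$. In the chart centered at a point of
$\rho^{-1}(0)$, each coordinate of $\rho$ is zero or has the form
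$\rho_a(v)=v^\alpha u(v)$, with $u$ nonvanishing and $|\alpha|\ge1$.
For fixed $v$, the function $\lambda\mapsto\rho_a(\lambda v)$ on
$(0,1]$ is then either zero, or positive with logarithmic derivative
$$
\frac{|\alpha|}{\lambda}+\frac{v\cdot\nabla u(\lambda v)}{u(\lambda v)} .
$$
This derivative is positive for all $v$ in a small open ball, so
$\lambda\mapsto\rho(\lambda v)$ is an arc of the required kind. These
balls cover $\rho^{-1}(0)$. The image of the rest of $M$ is compact
and omits $0$, which proves the claim.

Now let $P$ be a NE, and let $H=H_{P(1)}$. Fix $y<1$, a band
$[y,y+\epsilon]$, and the set $A_0$ of plans whose $P_a$ is not
constant on this band. Apply the claim to
$$
S=\Big\{Q\in\bigcup_{0\le t\le\epsilon}\Delta_t:\
Q_a=0\mbox{ for }a\notin A_0,\ \
R_a(P(y)+Q)=0\mbox{ for }a\in A_0\Big\}.
$$
For all $x$ slightly above $y$, we obtain a monotone arc in $S$ from
$0$ to $P(x)-P(y)$. It meets each $\Delta_t$ with $0\le t\le x-y$ in
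exactly one point, whose coordinates are nondecreasing and
$1$-Lipschitz in $t$. Adding $P(y)$, we obtain a semialgebraic FP path
on $[y,x]$ from $P(y)$ to $P(x)$. By time reversal, for any $y>0$
there is also such a path from $P(x)$ to $P(y)$ for all $x$ slightly
below $y$.

Consider the set of $x$ for which a semialgebraic FP path on $[0,x]$
joins $0$ to $P(x)$. It contains $0$. It contains its supremum by the
second property, and this supremum is $1$ by the first. We thus have a
semialgebraic FP path for $H_{P(1)}$ from $0$ to $P(1)$. It is a NE by
Theorem \ref{equiv}, which proves the first statement.

For the rest, enumerate all Boolean combinations of polynomial
inequalities in $(x,Q)$, leaving their coefficients undetermined. For
each one, consider the set of coefficients for which it describes the
graph of a function $P$ on $[0,1]$ that has $1$-Lipschitz coordinates,
starts at $P(0)=0$, and satisfies (\ref{FP}) for $H_{P(1)}$ outside a
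set containing no interval. By (S3) the exceptional set is then
finite, so $P$ is a NE. This set of coefficients is defined by a first
order formula over $\mathbb{Q}$, and by (S1) we can test whether it is
empty. By the first part of the proof, one of these sets is nonempty.
When we reach it, (S1) provides algebraic coefficients. The resulting
$\sigma=\dot P$ and the regrets along $P$ are semialgebraic over the
real algebraic numbers, and therefore have the stated form.
\end{proof}

When $n=2$, the derivatives $\partial_aH_T$ are affine. A plan that is
optimal at both ends of a band is then optimal along the chord between
them, and replacing the path by its chords gives a piecewise constant
NE. We will see that this fails for $n=3$.

\section{Benchmark Games}

In this section we consider two small games. The first shows that the
algebraic functions in Theorem \ref{exact} cannot be replaced by
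constants. The second shows that the finiteness theorem depends on a
specific feature of poker.

\subsection{A three-player game with a side pot}

Mixing is known to occur in the symmetric game of vN\&M, where the
bids are simultaneous \cite{NM}. In the following game all of the
betting is public.

Three players have contributed equally to a main pot of size $1$.
Player 3 is all-in and makes no decisions. Player 1 may check or bet
$1$. After a bet, player 2 folds or calls. After a check, player 2 may
check or bet $2$, and in the latter case player 1 folds or calls. The
main pot goes to the best hand that has not folded. A called bet
creates a side pot, which goes to the better of players 1 and 2, and
an uncalled bet is returned.

\begin{theorem}\label{bench}
In every NE of this game, there are constants $C,D>0$ and an interval
of hands $x$ on which, almost everywhere, player 1 checks with
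probability $2D/x^2$ and player 2 answers a check with a check with
probability $C/x^2$. In particular, no NE is pure, and no NE is
piecewise constant.
\end{theorem}

\begin{proof}
Fix a NE. Let $b(x)$, $f(x)$ and $d(x)$ be player 1's cumulative
probabilities of bet, check-fold and check-call. Let $c(x)$ and $e(x)$
be player 2's cumulative probabilities of calling a bet and of betting
after a check. Put $C=c(1)$, $D=d(1)$ and $E=e(1)$. Omitting the ante,
player 1's utilities are
\begin{align*}
\mbox{bet:}&\quad x(1-C+c)+2c-C,\\
\mbox{check-fold:}&\quad x^2-xe,\\
\mbox{check-call:}&\quad x^2+4e-2E.
\end{align*}
Let $G^1(x)$ be the larger of the last two minus the first. Player 2's
gain from calling rather than folding is $(x+2)b-b(1)$, and the gain
from checking rather than betting is
$$
G^2(x)=x(f-f(1))+2D-4d .
$$
Player $i$ checks where $G^i>0$ and bets where $G^i<0$. These
functions are continuous, and statements about strategies are
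understood to hold almost everywhere.

\medskip\noindent{\em Step 1: Both players bet and call.}
If $E>0$, player 1's gain from calling, $(x+4)e-2E$, has a single zero
$\xi\in(0,1)$. Player 1 never check-calls below $\xi$ and never
check-folds above it. Likewise, if $b(1)>0$, player 2 calls exactly
above some $\eta\in(0,1)$, so that $C=1-\eta$. The masses of bluffs
$\gamma=e(\xi)$ and $\beta=b(\eta)$ are then positive, and
\begin{equation}\label{call}
(\xi+4)\gamma=2E,\qquad (\eta+2)\beta=b(1).
\end{equation}

Player 1 sometimes checks, because if $b(1)>0$ then a bet with hand
$0$ earns $-C<0$. If $D>0$ we have $G^2(1)<0$, and if $D=0$ we have
$G^2<0$ for small $x>0$. In either case $E>0$.

Suppose that $b(1)=0$. Then $G^1\ge0$ everywhere, $D=1-\xi$, and
player 2 checks between $\xi$ and $v=1-D/2$. With hand $v$, checking
earns player 1 $v^2-\xi\gamma$. Betting earns at least $v^2+C-D$,
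since $c(v)\ge C-D/2$. Hence $C<D$. As $\gamma>0$, there is an
$x\in(0,\xi)$ with $G^2(x)\le0$, that is, $2D\le x(\xi-x)$. A bet with
this hand earns at least $x(1-C)-C>x\xi-D>x^2$, contradicting
$G^1(x)\ge0$. Thus $b(1)>0$.

Suppose that $D=0$, and let $z\in(0,\xi]$ be the least point with
$f(z)=f(1)$. Player 2 bets every hand below $z$, so a check earns
player 1 nothing there. Player 1 bets above $z$ and checks some hands
just below it, so a bet earns $0$ at $z$. The utility of a bet is
strictly increasing, and hence $b(z)=0$. It follows that $z<\eta$ and
$C=z\eta$. But then $2E\ge4\gamma\ge4z>C$, so $G^1(1)=2E-C>0$, whereas
player 1 bets near $1$. Thus $D>0$.

\medskip\noindent{\em Step 2: The strong hands.}
We can now write
$$
G^1(x)=\max(-xe,\,4e-2E)+C+
\begin{cases}x(x-\eta),&x\le\eta,\\ -2(x-\eta),&x\ge\eta.\end{cases}
$$
Let $[v_1,v_2]\subset(\xi,1)$ be the set where $d=D/2$. Player 1
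checks some hands just below $v_1$ and just above $v_2$, so $G^1\ge0$
at both points. Player 2 checks on $(\xi,v_1)$ and bets on $(v_2,1)$.
Therefore $G^1$ is strictly increasing on $[v_2,1]$, which gives
$v_2=1-D/2$. If $\eta<v_1$, then $G^1$ is strictly decreasing on
$[\eta,v_1]$, and hence positive on $[\eta,v_1)$.

By (\ref{call}), player 1 bets a mass $(1+\eta)\beta>0$ of hands above
$\eta$. These hands must lie in $[v_1,v_2]$, so $v_2>\max(v_1,\eta)$.
Player 1 bets throughout $[v_1,v_2]$, since $f$ and $d$ are constant
there. Thus $G^1\le0$ on this interval, with equality at both ends.
Using $e(v_2)=E-D/2$, the equation $G^1(v_2)=0$ becomes $2E=C+D$, so
\begin{equation}\label{gam}
\xi\gamma<\frac{C+D}{5}<\gamma .
\end{equation}
The inequality $v_2>\eta$ says that $D<2C$, whence $\xi\gamma<C$. If
$\eta$ were in $[v_1,v_2]$ we would have
$G^1(\eta)\ge C-\xi\gamma>0$. Therefore $\eta<v_1$, and $G^1(v_1)=0$
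becomes
\begin{equation}\label{v1}
2(v_1-\eta)=C-\xi\gamma .
\end{equation}

\medskip\noindent{\em Step 3: The calling thresholds.}
We claim that
\begin{equation}\label{between}
0<\xi-\eta<\beta+\gamma .
\end{equation}
Suppose that $\xi\le\eta$. Player 1 then check-calls on $(\eta,v_1)$,
so $v_1-\eta\le D/2$, and (\ref{gam}) and (\ref{v1}) give $C<3D/2$.
Since $\gamma>0$ and $G^2(\xi)=2D>0$, the function $G^2$ has a last
zero $x$ in $(0,\xi)$. For $G^2/x=f-f(1)+2D/x$ to become positive, $f$
must increase immediately to the right of this zero. Hence
$G^1(x)\ge0$, and
$$
C\ge x(\eta-x)\ge x(\xi-x)\ge x(f(1)-f(x))=2D,
$$
a contradiction.

So $\eta<\xi$ and $v_1=\xi+D/2$. By (\ref{v1}),
$2(\xi-\eta)=C-D-\xi\gamma<C$, and
$$
(1+\eta)\beta=v_2-v_1=1-\xi-D=\xi-\eta+\xi\gamma .
$$
Together with (\ref{gam}), this gives
$$
(1+\eta)(\beta+\gamma-\xi+\eta)=(1+\xi+\eta)\gamma-\eta(\xi-\eta)
>\frac{3\eta C}{5}-\frac{\eta C}{2}>0,
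$$
which completes the proof of (\ref{between}).

\medskip\noindent{\em Step 4: The bluffs.}
On $(0,\xi]$, let $\phi=G^1/x$ and $\psi=G^2/x$. Then
\begin{equation}\label{phipsi}
\phi=x-e-\eta+\frac{C}{x}\quad(x\le\eta),\qquad
\psi=x-b-(\xi-\beta)+\frac{2D}{x}.
\end{equation}
Both are positive near $0$ and at $\xi$, and $\phi>0$ on $[\eta,\xi]$.
Below $\eta$, each is strictly decreasing wherever the other is
negative. If one were negative at a point where the other is
nonpositive, both would be negative from there up to $\eta$. Hence
each is positive wherever the other is negative.

On a component of $\{\phi<0\}$, the function $e$ is therefore
constant, and the endpoints are the roots of $x^2-(\eta+e)x+C$. Such a
component contains $\sqrt C$, so there is at most one. Call it $I^1$;
its midpoint is $(\eta+e)/2$. In the same way, $\{\psi<0\}$ is empty
or is an interval $I^2$, disjoint from $I^1$, with midpoint
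$(\xi-\beta+b)/2$. By (\ref{phipsi}), the zeros of either function are
isolated where the other is positive.

Suppose that $Z=\{\phi=\psi=0\}$ has measure zero. Then $I^1$ and
$I^2$ account for all of the bluffs. Their lengths are $\beta$ and
$\gamma$, and their midpoints are at least $(\beta+\gamma)/2$ apart.
If $I^2$ is on the left, the midpoints are $(\xi-\beta)/2$ and
$(\eta+\gamma)/2$, which gives $\xi\le\eta$. If $I^1$ is on the left,
they are $\eta/2$ and $\xi/2$, which gives $\xi-\eta\ge\beta+\gamma$.
Both conclusions contradict (\ref{between}).

Thus $Z\subset(0,\eta)$ has positive measure. Almost everywhere on $Z$
the derivatives of $\phi$ and $\psi$ vanish, that is,
\begin{equation}\label{mix}
1-\dot e=\frac{C}{x^2},\qquad 1-\dot b=\frac{2D}{x^2}.
\end{equation}
By Theorem \ref{main}, some band inside $(0,\eta)$ meets $Z$ in a set
of positive measure. By (\ref{mix}), each player uses both options in
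this band. Both are therefore indifferent throughout it, and
(\ref{mix}) holds almost everywhere on it.
\end{proof}

The third player never acts, but changes the nature of a bluff. A
bluffer who drives out one opponent must still beat the other, so the
worst hands gain nothing by bluffing. Both players have to take their
bluffs from the middle of the range, and (\ref{between}) says that
there is no room for two separate intervals.

\subsection{A game with infinitely many thresholds}

The potential (\ref{H}) exists because the size of a pot does not
depend on who wins it. Without this property, Theorems \ref{main} and
\ref{exact} fail even for two players. The following example is built
from the spiral of FP in rock-paper-scissors \cite{GH}.

Each player sees a uniform hand and chooses one of the plans $0,1,2$,
read modulo $3$. Plans $1$ and $2$ cost $1/2$. The player with the
higher hand receives $2$, $0$ or $-1$ according as that player's plan
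minus the opponent's is $1$, $0$ or $-1$. The other player receives
nothing. Against a strategy $\sigma$, the utilities satisfy
$$
(U_0,U_1,U_2)(0)=(0,-1/2,-1/2),\qquad
\dot U_a=2\sigma_{a-1}-\sigma_{a+1}.
$$
In any NE both players use plan $0$ up to $x_1=1/4$, where the
utilities are $(0,0,-3/4)$. Suppose that at $x_k$ both players have
$U_{k-1}=U_k=0$ and $U_{k+1}=-(1-x_k)$. Just above $x_k$ only plans
$k-1$ and $k$ are used, and $U_k-U_{k-1}$ increases against either of
them. Both players therefore use plan $k$ until $U_{k+1}$ reaches
zero. This happens at $x_{k+1}=(1+x_k)/2$, where
$U_{k+2}=-(1-x_{k+1})$. By induction, the game has a unique NE up to
null sets, and it changes plan at each of the infinitely many
thresholds $x_k=1-3\cdot2^{-k-1}$, $k\ge1$.

\section{Summary}

We have shown that every NE of a poker model with hands in $[0,1]$ has
finitely many thresholds, whatever the number of players and the
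finite betting rules. Every such model with rational payoffs has an
exact algebraic solution that can be computed. The classical method of
guessing a finite pattern is therefore justified, provided that the
pattern may include bands in which the players mix. The three-player
benchmark shows that these bands are needed, and that the
probabilities in them may have to vary with the hand.

The main ingredient is a statement about FP itself. With a polynomial
potential, continuous-time FP passes through finitely many bands in
any bounded time, for every initial condition and every way of
breaking ties. This applies in particular to all finite games with
identical interests.

Our argument uses compactness, and gives no bound on the number of
thresholds or on the running time of the algorithm. We do not know
whether the number of thresholds can be bounded in terms of the number
of plans alone. Nor do the results cover a continuum of bet sizes, or
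games in which each player holds several continuous cards, where
strength no longer provides a single time variable.

\end{document}
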